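# The Exact Leading Constant of the Regret for Contextual Bandits with Stochastic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with stochastic experts, a learner chooses among $N$ known conditional distributions over the arms, whose pairwise chi-square divergences are at most $\sigma^2-1$. Sen et al. bounded the regret by $\mathcal O(\sigma^4\log T/\Delta+N)$, where $\Delta$ is the gap between the two best experts, and later work removed the dependence on the horizon $T$. We determine the minimax regret, including its leading constant, whenever $N$ and $\sigma^2$ are of different orders. An algorithm that knows neither $\Delta$ nor $T$ has regret at most
$$(1+o(1))\,\frac{\min\{N,\sigma^2\}-1}{2\Delta}\,\Big|\log\frac{N}{\sigma^2}\Big|$$
on every instance and at every horizon, and the constant cannot be lowered. Here $o(1)$ depends only on $|\log(N/\sigma^2)|$ and vanishes as that quantity grows. Knowing $\Delta$ leaves the optimal constant unchanged when $N\gg\sigma^2$, and divides it by four when $N\ll\sigma^2$. In the first regime the same algorithm also attains the optimal constant for gap-free regret.

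## 1 Introduction

Systems that recommend items or place advertisements often hold a collection of trained randomized policies, and have to find the best one while serving users. Running an inferior policy loses reward. However, the policies overlap in the actions they take, so each observation says something about all of them.

Sen et al. [1] modeled this as a contextual bandit with *stochastic experts*. Each expert is a conditional distribution over arms given a context, and importance sampling transfers information between experts. They call this transfer *information leakage* and measure it by the largest pairwise chi-square term $\sigma^2$, or by a log-divergence $M\ge\sigma^2$. Their bound in terms of $\sigma$ [1, Theorem 2] has order
$$\frac{\sigma^4\log T}{\Delta}+\sum_k\Delta_k,\tag{1}$$
where $\Delta_k$ is the gap of expert $k$. They ask for better regret bounds and for an instance-dependent lower bound. We answer both questions with bounds whose leading terms coincide.

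### 1.1 Main Contributions

Write $d=\min\{N,\sigma^2\}-1$ and $\Lambda=|\log(N/\sigma^2)|$.

**(i) (A Sharp Horizon-Free Bound):** We give an algorithm with regret at most $\frac{d}{2\Delta}\big(\Lambda+\mathcal O((\Lambda+2)^{7/8})\big)$, for all $N$, $\sigma$, $\Delta$ and $T$ (Theorem 1). The bound has no factor of $\log T$ or $\log(1/\Delta)$, and no additive term linear in $N$. The algorithm needs an upper bound on $\sigma$ but not the individual divergences.

**(ii) (Matching Lower Bounds):** The leading term cannot be improved (Theorem 3). When $N\ll\sigma^2$ we also prove the instance-dependent lower bound $(1-o(1))\sum_k\Lambda/(2\Delta_k)$.

**(iii) (The Value of Knowing the Gap):** We find the optimal constant for a learner that is told $\Delta$ (Theorems 2 and 3). Up to a factor $1+o(1)$, the minimax regret is as follows.

| | $\Delta$ unknown | $\Delta$ known |
|---|---|---|
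| $N/\sigma^2\to\infty$ | $\dfrac{\sigma^2-1}{2\Delta}\log\dfrac N{\sigma^2}$ | $\dfrac{\sigma^2-1}{2\Delta}\log\dfrac N{\sigma^2}$ |
| $\sigma^2/N\to\infty$ | $\dfrac{N-1}{2\Delta}\log\dfrac{\sigma^2}N$ | $\dfrac{N-1}{8\Delta}\log\dfrac{\sigma^2}N$ |

## 2 Related Work

Bounded regret is known to be possible in this problem. Sharma et al. [2] proved it for the algorithm of [1]. Their bound is $\tilde{\mathcal O}(M^4/(\gamma^2\Delta))+\mathcal O(\sum_k\Delta_k)$, where $\gamma$ is a lower bound on the mean rewards. Under the name *mediator feedback*, Metelli et al. [3] obtained $\mathcal O\big(\sum_k\frac{\sigma^2}{\Delta_k}\log\frac{\sigma^2}{\Delta_k^2}\big)$, with a lower bound of $1/(32\Delta)$ for two policies.

Eldowa et al. [4] introduced a chi-square capacity $\mathcal C\le d$. They proved bounds of order $\mathcal C\log T\log(NT)/\Delta$ and $\sqrt{\mathcal CT\log N}+\log N$. Drazkowski et al. [5] showed that the regret stays bounded if the best expert covers every arm. These two papers also allow adversarial rewards and infinite divergences, and $\mathcal C$ can be much smaller than $d$ for a particular class. Our results concern the assumptions of [1], under which none of these works identifies the minimax regret.

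Importance sampling turns the problem into prediction with heavy-tailed losses, which is studied in [6, 7]. For bounded losses the gap-dependent order is $\log N/\Delta$ [8]. That reduction does not use the learner's ability to sample a chosen expert directly, which we need in order to replace $\log N$ by $\log(N/\sigma^2)$.

When $N\ll\sigma^2$ the problem resembles bandits with rare free observations, studied by Degenne et al. [9]. Their bounds match up to constants and additional logarithmic terms, and our lower bound in that regime adapts their argument. A factor of four between known and unknown gaps was found for two-armed Gaussian bandits by Garivier et al. [10].

We borrow several tools. Our weights are a variant of Prod [11] built on an inequality of Delyon [12], and our robust estimates follow Catoni [13]. Shifting the importance-weighted estimates so that their variance is a chi-square divergence follows [4]. The direct index is that of anytime MOSS [14, 15]. Two-level schemes over groups of experts appear in [16]. For bounded losses with full information, Cai et al. [17] showed that an unknown horizon does not change the leading constant, and our selection among weights tuned to a grid of horizons is in the spirit of their work.

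## 3 Problem Setting and Definitions

We use the protocol of [1]. In each round $t$, nature draws a context $X_t$ and rewards in $[0,1]$ for $K$ arms from a fixed unknown distribution, independently of the past.

**Stochastic Experts:** The learner knows conditional distributions $\pi_1,\dots,\pi_N$ over the arms. It sees $X_t$ and selects an expert $k(t)$. An arm $V_t$ is then drawn from $\pi_{k(t)}(\cdot\mid X_t)$, and the learner observes $V_t$ and its reward $Y_t$. An *instance* consists of the experts and nature's distribution. The number of arms is unrestricted.

**Regret:** Let $\mu_k$ be the mean reward of expert $k$, and fix a best expert $k^*$ with mean $\mu^*$. Put $\Delta_k=\mu^*-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$. For $\delta>0$ write $[z]_\delta=z\mathbf 1\{z\ge\delta\}$, and define
$$R(T)=\sum_{t\le T}\mathbb E\,\Delta_{k(t)},\qquad R_\delta(T)=\sum_{t\le T}\mathbb E\,[\Delta_{k(t)}]_\delta .$$
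Then $R(T)\le T\delta+R_\delta(T)$ always, and $R(T)=R_\Delta(T)$ when $\Delta>0$. We write $R(\infty)=\sup_TR(T)$.

### 3.1 Divergence Metrics

Let $\mathbb E_{(i)}$ denote expectation when expert $i$ is played. The divergences of [1] can be written as
$$\sigma_{ij}^2=\mathbb E_{(i)}\frac{\pi_i(V\mid X)}{\pi_j(V\mid X)},\qquad M_{ij}=\log\mathbb E_{(i)}\exp\frac{\pi_i(V\mid X)}{\pi_j(V\mid X)} .$$
Jensen's inequality gives $\sigma_{ij}^2\le M_{ij}$.

**Assumption 1.** $N\ge2$, and the learner knows a number $\sigma>1$ with $\sigma_{ij}\le\sigma$ for all $i,j$.

Throughout, $C$ is a universal constant that may change between occurrences. Besides $d$ and $\Lambda$, we use
$$L=\Lambda+2,\qquad \epsilon=\tfrac1{10}L^{-1/8},\qquad b=\tfrac14(\sigma^2-1),\qquad m=\min\{N,\lfloor\sigma^2\rfloor\}.$$

## 4 A Meta-Algorithm

Split the experts into $m$ groups whose sizes differ by at most one. If $N\le\sigma^2$, the groups are singletons. Otherwise $\sigma^2/m\le2$ and each group has at most $3N/\sigma^2$ members. In both cases every group $G$ satisfies
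$$|G|\le |G|\sigma^2/m\le e^L.\tag{2}$$

Time is divided into epochs $I_0=\{1,\dots,t_0\}$ and $I_r=\{t_{r-1}+1,\dots,t_r\}$, where $t_0=\lceil\epsilon^{-2}\rceil$ and $n_r=t_r-t_{r-1}=\lceil\epsilon t_{r-1}\rceil$. For $r\ge1$,
$$1+\epsilon\le t_r/t_{r-1}\le1+2\epsilon,\qquad n_{r+1}\le(1+4\epsilon)n_r.\tag{3}$$

> **Algorithm 1.** For $r=0,1,2,\dots$:
>
> 1. Each group $G$ nominates one of its members, $c_r(G)$.
> 2. Compute the shared indices $B_k(r)$. If $N>\sigma^2$, reset the counts and averages used by the direct indices $A_k$.
> 3. In each round $t\in I_r$, play the nominee with the largest $U_k(t)=\min\{A_k(t),B_k(r)\}$.

The nominees and indices are defined next. The choice of $k(t)$ does not depend on $X_t$.

## 5 Estimators and Confidence Bounds

Let $\mathbb E_t$ condition on everything before round $t$ and on $k(t)$. Define
$$w_k(t)=\frac{\pi_k(V_t\mid X_t)}{\pi_{k(t)}(V_t\mid X_t)},\qquad Z_k(t)=(w_k(t)-1)(Y_t-\tfrac12),\qquad Z'_k(t)=w_k(t)(Y_t-\tfrac12).$$
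We have $\mathbb E_tw_k(t)=1$, $\mathbb E_t[w_k(t)Y_t]=\mu_k$ and $\mathbb E_tw_k(t)^2\le\sigma^2$. Hence
$$\mathbb E_tZ_k(t)=\mu_k-\mu_{k(t)},\quad \mathbb E_tZ_k(t)^2\le b,\qquad \mathbb E_tZ'_k(t)=\mu_k-\tfrac12,\quad\mathbb E_tZ_k'(t)^2\le\sigma^2/4.\tag{4}$$
Taking $k(t)=k^*$ shows that $\Delta_k^2\le b$. We control the heavy tails with the function
$$\psi(z)=\log(1+z+z^2/3).$$

**Nominees:** Fix a group $G$. For $j\ge1$ let $\eta_j=\sqrt{2L/(bt_j)}$, and for $k\in G$ put
$$W^j_k(t)=\exp\sum_{s\le t}\psi(\eta_jZ_k(s)),\qquad P_t^j(k)=\frac{W_k^j(t-1)}{\sum_{i\in G}W_i^j(t-1)}.$$
At the end of epoch $r\ge1$ the group forms a shortlist $S_r$ consisting of:

- a *leader* $a_r\in\arg\max_{k\in G}W_k^r(t_r)$;
- one draw from $n_r^{-1}\sum_{t\in I_r}P_t^j$, for each $j\ge r$ with $t_j\le t_r/\epsilon^2$.

By (3), $|S_r|\le C\epsilon^{-2}$. The next epoch serves as a validation sample:
$$c_{r+2}(G)\in\arg\max_{k\in S_r}\sum_{s\in I_{r+1}}\psi\Big(Z_k(s)\big/\sqrt{bn_{r+1}}\Big).\tag{5}$$
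The nominees of epochs $0,1,2$ are arbitrary.

**Intuition:** The weights $P^j$ have the sharp regret constant at horizon $t_j$, although only second moments are bounded. The appropriate horizon is about $2bL/\Delta^2$, which is unknown. The shortlist covers the plausible horizons, and it is so small that validation costs only a lower-order term. The leader covers times much earlier than that horizon, and all times after it.

**Direct Index:** Suppose that, before round $t$, expert $k$ has been played $n$ times since the last reset, with average reward $\hat\mu_{k,n}$. Set $A_k(t)=\infty$ if $n=0$. Otherwise, with $\log_+=\max\{\log,0\}$, set
$$A_k(t)=\hat\mu_{k,n}+\beta(n,t),\qquad\beta(n,t)=(1+\epsilon)\sqrt{\frac{\log_+(t/(mn))}{2n}} .$$

**Shared Index:** Set $B_k(0)=\infty$. For $r\ge1$ let $\gamma_r=\sqrt{L/(\sigma^2t_{r-1})}$ and
$$B_k(r)=\frac12+\frac1{\gamma_rt_{r-1}}\Big(\sum_{s\le t_{r-1}}\psi(\gamma_rZ_k'(s))+2L\Big).$$

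**Intuition:** The direct index explores as in an $m$-armed bandit. The shared index ends that exploration once enough information has leaked, which keeps the regret bounded.

## 6 Theoretical Results

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for all $T\ge1$ and $\delta>0$,*
$$R_\delta(T)\le\frac d{2\delta}\big(\Lambda+CL^{7/8}\big).$$
*In particular, $R(\infty)\le\frac d{2\Delta}(\Lambda+CL^{7/8})$ whenever $\Delta>0$. Moreover:*

*(i) If $N>\sigma^2$, then $R(T)\le(1+CL^{-1/16})\sqrt{dLT/2}$.*

*(ii) If $N\le\sigma^2$, then $\displaystyle R_\delta(T)\le\sum_{k:\Delta_k\ge\delta}\frac{\Lambda+CL^{7/8}}{2\Delta_k}+\frac{CN\sqrt L}\delta$.*

When there are few experts, a known lower bound on the gap improves the constant.

**Theorem 2.** *Let Assumption 1 hold with $N\le\sigma^2$. For each $\delta\in(0,1]$ there is an algorithm with $R(\infty)\le\frac d{8\delta}(\Lambda+CL^{7/8})$ on every instance with $\Delta\ge\delta$.*

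These two theorems are proved in Appendices A–C. The next is proved in Appendix D. Its instances satisfy Assumption 1, have a single context, and use a class of experts that depends only on $N$ and $\sigma$.

**Theorem 3.** *Let $\Lambda$ exceed a universal constant, and write $\Lambda^-=\Lambda-C\Lambda^{2/3}$.*

*(i) Let $N>\sigma^2$. For all sufficiently small $\delta$, every algorithm has $R(\infty)\ge d\Lambda^-/(2\delta)$ on some instance with $\Delta=\delta$. For all sufficiently large $T$, every algorithm has $R(T)\ge\sqrt{d\Lambda^-T/2}$ on some instance. Both thresholds depend only on $N$ and $\sigma$.*

*(ii) Let $N\le\sigma^2$ and $0<\delta\le\Lambda^{-1/3}/2$. Every algorithm has $R(\infty)\ge d\Lambda^-/(8\delta)$ on some instance with $\Delta=\delta$.*

*(iii) Let $N\le\sigma^2$, and take any $N-1$ numbers in $(0,\Lambda^{-1/3}/2]$. There is an instance with these nonzero gaps on which*
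$$R(\infty)\ge\sum_{k\ne k^*}\frac{\Lambda^-}{2\Delta_k}$$
*for every algorithm that guarantees $\Delta R(\infty)\le N\Lambda$ on all instances with $\Delta>0$.*

Define the minimax constants for unknown and known gaps by
$$\mathcal R_{\rm u}=\inf_{\rm alg}\ \sup_{\Delta>0}\ \Delta R(\infty),\qquad \mathcal R_{\rm k}=\sup_{0<\delta\le1}\ \inf_{\rm alg}\ \sup_{\Delta\ge\delta}\ \delta R(\infty),$$
where the inner suprema are over instances satisfying Assumption 1.

**Corollary 1.** *With relative errors $\mathcal O(\Lambda^{-1/8})$, uniformly in $N$ and $\sigma$:*

*(i) $\mathcal R_{\rm u}\sim\mathcal R_{\rm k}\sim\frac{\sigma^2-1}2\log\frac N{\sigma^2}$ as $N/\sigma^2\to\infty$.*

*(ii) $\mathcal R_{\rm u}\sim4\mathcal R_{\rm k}\sim\frac{N-1}2\log\frac{\sigma^2}N$ as $\sigma^2/N\to\infty$.*

*Proof.* Combine the three theorems with $\mathcal R_{\rm k}\le\mathcal R_{\rm u}$. For the lower bound on $\mathcal R_{\rm u}$ in (ii), use Theorem 3(iii) with equal gaps. An algorithm that violates its hypothesis already has $\sup\Delta R(\infty)>N\Lambda$. ∎

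**Remark 1.** The gap-dependent factor in [1, Theorem 2] is
$$\frac1{\Delta_{(N)}}+\sum_{k=2}^{N-1}\Big(\frac1{\Delta_{(k)}}-\frac1{\Delta_{(k+1)}}\Big)\Big(1+\frac{\Delta_{(k)}}{\Delta_{(k+1)}}\Big),$$
with the gaps in increasing order. It lies between $1/\Delta$ and $2/\Delta$ by telescoping, which gives the form (1). Theorem 1 implies (1) up to a constant for $T\ge2/\Delta$. Indeed, $dL\le C\sigma^2$ if $N\le\sigma^2$, and otherwise $\sigma^2\Lambda\le N\Delta^2+2\sigma^2\log(1/\Delta)$.

**Remark 2.** Under the assumption $M_{ij}\le M$ of [1, Theorem 1], our upper bounds hold with $\sigma^2=M$ and need no lower bound on the mean rewards. The experts in Theorem 3(ii) and (iii) satisfy $M_{ij}\le\sigma^2$. Corollary 1(ii) is therefore exact for the log-divergence as well.

## Conclusion

We have determined the leading term of the minimax regret for stochastic experts with bounded chi-square divergences, whenever $N/\sigma^2$ tends to zero or infinity. Two constants remain open. One is for $N\asymp\sigma^2$, where Theorem 1 gives only $\mathcal O(d/\Delta)$. The other is for the log-divergence when $N\gg M$. The lower-order terms have not been optimized, and we make no claim about empirical performance.

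## References

[1] R. Sen, K. Shanmugam, N. Sharma, S. Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737 (revised version of an AISTATS 2018 paper).

[2] N. Sharma, R. Sen, S. Basu, K. Shanmugam, S. Shakkottai. Bandits with stochastic experts: constant regret, empirical experts and episodes. arXiv:2107.03263.

[3] A. M. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.

[4] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR 25, 2024.

[5] H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.

[6] A. Moulin, E. Esposito, D. van der Hoeven. When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.

[7] Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

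[8] J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. JMLR 20, 2019.

[9] R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. UAI, 2018.

[10] A. Garivier, E. Kaufmann, T. Lattimore. On explore-then-commit strategies. NeurIPS, 2016.

[11] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning 66, 2007.

[12] B. Delyon. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab. 14, 2009.

[13] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. 48, 2012.

[14] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[15] R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML, 2016.

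[16] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

[17] Cai et al., anytime regret with many experts, as reported in J. Calder, N. Drenska, On prediction from expert advice with more than five experts, arXiv:2610.05186 (reference 8 there).

## Appendix A: The Nominees

We first prove a concentration lemma and a summation lemma.

**Lemma 1.** *For all real $z$, $\psi(z)\ge z-z^2/6$. Further, let $I$ be a fixed block of $n$ consecutive rounds, and let $Z_s$ be observed in round $s$, with $\mathbb E_sZ_s^2\le\bar b$. For fixed $\eta>0$ put $\xi=\sum_{s\in I}(\psi(\eta Z_s)-\eta\mathbb E_sZ_s)$. Then, conditionally on the history before $I$, and for $0\le\lambda\le1$,*
$$\mathbb Ee^{\xi}\le\exp(n\eta^2\bar b/3),\qquad\mathbb Ee^{-\lambda\xi}\le\exp\big(n\eta^2\bar b(\lambda/6+4\lambda^2/3)\big).$$

*Proof.* The first claim is Delyon's inequality. The function $\psi(z)-z+z^2/6$ vanishes at $0$, and its derivative $z^3/(9+9z+3z^2)$ has the sign of $z$.

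Direct calculation gives $\psi\ge-\log4$ and $|\psi'|\le2/\sqrt3$. Since $e^y\le1+y+y^2$ for $y\le\log4$, we get
$$e^{-\lambda\psi(z)}\le1-\lambda z+(\lambda/6+4\lambda^2/3)z^2 .$$
Also $e^{\psi(z)}=1+z+z^2/3$. In each of these relations, put $z=\eta Z_s$, apply $\mathbb E_s$ and $1+y\le e^y$, and iterate over $s$. ∎

Say that nonnegative random variables $(D_t)$ have *load* $H$ if $\sum_t\mathbb P(D_t\ge x)\le H/x^2$ for all $x>0$.

**Lemma 2.** *If $(D_t)$ has load $H$, then for any nonnegative random variables $g_t$ and any $\delta>0$,*
$$\sum_t\mathbb E\big([g_t]_\delta\mathbf 1\{D_t\ge\epsilon g_t\}\big)\le\frac{2H}{\epsilon^2\delta}.$$

*Proof.* The summand is at most $\epsilon^{-1}\mathbb E[D_t]_{\epsilon\delta}$. Now sum the identity $\mathbb E[D_t]_y=y\mathbb P(D_t\ge y)+\int_y^\infty\mathbb P(D_t\ge x)\,\mathrm dx$ over $t$. ∎

We will also use that, for $u\ge0$ and $\kappa>0$,
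$$\int_0^\infty\min\{1,e^{u-\kappa y}\}\,\mathrm dy=\frac{u+1}\kappa,\qquad\int_0^\infty\min\{1,e^{u-\kappa\sqrt t}\}\,\mathrm dt\le\frac{2(u+1)^2}{\kappa^2}.\tag{6}$$

Let $G^*$ be the group containing $k^*$, and write $c(t)=c_r(G^*)$ for $t\in I_r$.

**Lemma 3.** *For all $T\ge1$ and $\delta>0$,*
$$\sum_{t\le T}\mathbb E[\Delta_{c(t)}]_\delta\le(1+C\epsilon)\min\Big\{\frac{2bL}\delta,\sqrt{2bLT}\Big\}+\frac{Cb}{\epsilon^4\delta}.\tag{7}$$

*Proof.* All weights and shortlists below belong to $G^*$.

**1. The weights.** Fix $j$ and write $\eta=\eta_j$. The potential $\log\sum_kW_k^j(t)$ starts at $\log|G^*|\le L$. In round $t$ it increases by at most $\sum_kP_t^j(k)(\eta Z_k(t)+\eta^2Z_k(t)^2/3)$. By Lemma 1, at time $t_j$ it is at least $\sum_{t\le t_j}(\eta Z_{k^*}(t)-\eta^2Z_{k^*}(t)^2/6)$. Taking expectations and using (4),
$$\sum_{t\le t_j}\mathbb E\sum_kP_t^j(k)\Delta_k\le\frac L\eta+\frac{\eta bt_j}2=\sqrt{2bLt_j}.\tag{8}$$

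**2. The leader.** Fix $r\ge1$ and put $\rho_r=\sqrt{2bL/t_r}$. Let $\xi_k$ be the variable of Lemma 1 for $Z_k$, with $\eta=\eta_r$ and $I=\{1,\dots,t_r\}$. Here $t_r\eta_r^2b=2L$ and $t_r\eta_r=2L/\rho_r$. By the definition of $a_r$,
$$2L\Delta_{a_r}/\rho_r\le\max_{k\in G^*}\xi_k-\xi_{k^*}.$$
Lemma 1 with $\lambda=\epsilon$, Markov's inequality and (2) give, for $y\ge0$,
$$\mathbb P\big(\max_k\xi_k\ge5L/3+y\big)\le e^{-y},\qquad\mathbb P\big(-\xi_{k^*}\ge L/3+3\epsilon L+y\big)\le e^{-\epsilon y}.$$
For $t\in I_r$ let $D'_t=(\Delta_{a_r}-(1+2\epsilon)\rho_r)_+$. Since $\rho_r/L\le\sqrt{b/t}$, we obtain
$$\mathbb P(D'_t\ge x)\le2\exp(-\epsilon x\sqrt{t/b}).$$
By (6), $(D_t')$ has load $Cb/\epsilon^2$. Moreover,
$$D_t'<\epsilon\Delta_{a_r}\quad\Longrightarrow\quad\Delta_{a_r}<(1+4\epsilon)\rho_r.\tag{9}$$

**3. The shortlist.** Let $g_r=\min_{k\in S_r}\Delta_k$, so that $g_r\le\Delta_{a_r}$. We show that $\sum_{r\ge1:\,t_r<T}n_r\mathbb E[g_r]_\delta$ is at most the right side of (7).

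By Lemma 2, the outcomes on which the premise of (9) fails contribute at most $Cb/(\epsilon^4\delta)$. For the other outcomes, set
$$\tau=\min\{T,\ 2(1+4\epsilon)^2bL/\delta^2\},$$
and let $j\ge1$ be the least index with $t_j\ge\tau$. By (9), epochs with $\tau\le t_r<T$ contribute nothing. Only epochs $1\le r<j$ remain, and if there are any then $t_j\le(1+2\epsilon)\tau$. They are of two kinds.

- By (9), those with $t_r<\epsilon^2t_j$ contribute at most $\sum_{t\le\epsilon^2t_j}2\sqrt{2bL/t}\le4\epsilon\sqrt{2bLt_j}$.
- For each of the others, $S_r$ contains a draw from $n_r^{-1}\sum_{t\in I_r}P_t^j$. By (8), they contribute at most $\sqrt{2bLt_j}$ in total.

The sum is at most $(1+C\epsilon)\sqrt{2bL\tau}$, as required.

**4. Validation.** For $r\ge1$ and $t\in I_{r+2}$ let $D_t''=\Delta_{c(t)}-g_r$. The shortlist $S_r$ is fixed before $I_{r+1}$ begins. Apply Lemma 1 on $I_{r+1}$ with $\eta=(bn_{r+1})^{-1/2}$. The resulting variables satisfy $\mathbb Ee^{|\xi_k|}\le e^{1/3}+e^{3/2}<6$, and (5) gives
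$$D_t''\sqrt{n_{r+1}/b}\le2\max_{k\in S_r}|\xi_k|.$$
Since $n_{r+1}\ge\epsilon t/2$, it follows that $\mathbb P(D_t''\ge x)\le C\epsilon^{-2}\exp(-x\sqrt{\epsilon t/(8b)})$. By (6), $(D_t'')$ has load $Cb\epsilon^{-1}\log^2(1/\epsilon)\le Cb/\epsilon^2$.

By Lemma 2, rounds with $D_t''\ge\epsilon\Delta_{c(t)}$ contribute at most $Cb/(\epsilon^4\delta)$ to the left side of (7). In the other rounds of $I_{r+2}$,
$$[\Delta_{c(t)}]_\delta\le[g_r]_{(1-\epsilon)\delta}/(1-\epsilon).$$
We sum these using $n_{r+2}\le(1+C\epsilon)n_r$ and Step 3 at threshold $(1-\epsilon)\delta$.

Finally, the first three epochs have at most $C\epsilon^{-2}$ rounds, and each contributes at most $\max_k\Delta_k^2/\delta\le b/\delta$. ∎

## Appendix B: The Indices

A *phase* is a maximal interval without a reset. It is one epoch if $N>\sigma^2$, and the whole run otherwise. The nominees are determined at the start of a phase and stay fixed during it.

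Because $k(t)$ does not depend on $X_t$, we may generate the observations from successive plays of each expert in each phase from a separate i.i.d. sequence, independent of earlier phases. Then $\hat\mu_{k,n}$ is defined for every $n\ge1$.

For $r\ge1$ we have $B_k(r)=\mu_k+(\xi+2L)\sigma/\sqrt{Lt_{r-1}}$, where $\mathbb Ee^{\pm\xi}\le e^L$ by Lemma 1 and (4). Hence
$$\mathbb P(B_k(r)\le\mu_k-x)\le e^{-L-x\sqrt{Lt_{r-1}}/\sigma},\qquad\mathbb P(B_k(r)\ge\mu_k+x)\le e^{3L-x\sqrt{Lt_{r-1}}/\sigma}.\tag{10}$$

We first bound underestimation. From now on, $D_t=(\mu_{c(t)}-U_{c(t)}(t))_+$.

**Lemma 4.** *The sequence $(D_t)$ has load $Cm/\epsilon^2$.*

*Proof.* It suffices to treat the two indices separately. For $t\in I_r$ with $r\ge1$ we have $Lt_{r-1}\ge t$. By (10), a union bound over $G^*$, and (2), the shared index contributes at most
$$|G^*|e^{-L}\sum_te^{-x\sqrt t/\sigma}\le2m/x^2$$
to $\sum_t\mathbb P(D_t\ge x)$.

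For the direct index, fix $t$, condition on the history at the start of its phase, and let $k=c(t)$. Cover the possible counts by blocks $u\le n\le u'$, where $u=(1+\epsilon)^i$, $i\ge0$, and $u'=(1+\epsilon)u$. Put $\ell=\log_+(t/(mu'))$. If $\hat\mu_{k,n}+\beta(n,t)\le\mu_k-x$ for some $n$ in the block, then
$$n(\mu_k-\hat\mu_{k,n})\ge z:=ux+(1+\epsilon)\sqrt{u\ell/2}.$$
By Hoeffding's maximal inequality, this has probability at most
$$e^{-2z^2/u'}\le e^{-u'x^2-(1+\epsilon)\ell}\le\Big(\frac m{tx^2}\Big)^{1+\epsilon}(u'x^2)^{1+\epsilon}e^{-u'x^2}.$$
The sum of $y^{1+\epsilon}e^{-y}$ over a geometric progression of ratio $1+\epsilon$ is at most $C/\epsilon$. So the direct index contributes at most
$$\sum_t\min\Big\{1,\frac C\epsilon\Big(\frac m{tx^2}\Big)^{1+\epsilon}\Big\}\le\frac{Cm}{\epsilon^2x^2}.\qquad∎$$

Next we bound overestimation.

**Lemma 5.** *Let $0<x\le2$.*

*(a) Condition on the history at the start of a phase. Fix a nominee $k$ and $0<\theta\le1/2$. There is a random variable $Q$ with $\mathbb EQ\le C/(\theta x)^2$ such that, for all $\tau$ simultaneously, the number of rounds $t\le\tau$ of the phase with $k(t)=k$ and $A_k(t)\ge\mu_k+x$ is at most*
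$$Q+\frac{(1+\epsilon)^2}{2(1-\theta)^2x^2}\log\Big(1+\frac{\tau x^2}m\Big).$$

*(b) For every group $G$ and $\alpha\in\{1/2,1\}$,*
$$\sum_{r\ge0}t_r^\alpha\,\mathbb P\big(\exists k\in G:\ B_k(r)\ge\mu_k+x\big)\le C\Big(\frac{\sigma^2L}{\epsilon^2x^2}\Big)^\alpha.$$

*Proof.* (a) Let $Q=1+x^{-2}+\#\{n\ge1:\hat\mu_{k,n}\ge\mu_k+\theta x\}$. Hoeffding's inequality gives the bound on its mean. Different plays of $k$ have different counts $n$. A count that $Q$ does not cover satisfies $n>x^{-2}$ and $\beta(n,\tau)\ge(1-\theta)x$. Together these imply that $n$ is at most the second term.

(b) The term $r=0$ is at most $C\epsilon^{-2\alpha}$. For $r\ge1$, (3) gives $t_r^\alpha\le(C/\epsilon)(t_r^\alpha-t_{r-1}^\alpha)$ and $t_{r-1}\ge t_r/2$. By (10), (2) and (6), these terms sum to at most
$$\frac C\epsilon\int_0^\infty\min\{1,e^{4L-x\sqrt{Lt/2}/\sigma}\}\,\mathrm d(t^\alpha)\le\frac C\epsilon\Big(\frac{\sigma^2L}{x^2}\Big)^\alpha.\qquad∎$$

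## Appendix C: Regret Bounds

We may assume $\delta\le1$, since otherwise $R_\delta(T)=0$.

**Proof of Theorem 1 when $N>\sigma^2$.** Here $2b=d/2$. We show that
$$R_\delta(T)\le(1+C\epsilon)\min\Big\{\frac{dL}{2\delta},\sqrt{\frac{dLT}2}\Big\}+\frac{CdL^{7/8}}\delta.\tag{11}$$
If $m=1$, then $k(t)=c(t)$ and (11) follows from Lemma 3. Suppose $m\ge2$, so that $m\le\sigma^2\le2d$.

Consider a round in which $k=k(t)$ has $\Delta_k\ge\delta$. Since $U_k(t)\ge U_{c(t)}(t)$,
$$\Delta_k\le\Delta_{c(t)}+D_t+(U_k(t)-\mu_k).$$
So at least one of the following holds:

1. $\Delta_{c(t)}\ge(1-2\epsilon)\Delta_k$.
2. $\max\{D_t,\sqrt{m/t}\}\ge\epsilon\Delta_k$.
3. $U_k(t)\ge\mu_k+\epsilon\Delta_k$ and $\epsilon\Delta_k>\sqrt{m/t}$.

A round of type 1 costs at most $[\Delta_{c(t)}]_{(1-2\epsilon)\delta}/(1-2\epsilon)$, and Lemma 3 bounds the total.

The sequence $\sqrt{m/t}$ has load $m$. By Lemmas 2 and 4, rounds of type 2 cost at most $Cd/(\epsilon^4\delta)$ in total.

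For type 3, fix a group and an epoch $r$, and condition on the history at the start of the epoch. Let $k$ be the nominee and put $x=\epsilon\Delta_k$. Such rounds occur only if $B_k(r)\ge\mu_k+\epsilon\delta$ and $x>\sqrt{m/t_r}$, and both conditions are already determined. When they hold, Lemma 5(a) with $\theta=1/2$ and $\tau=t_r$ bounds the expected cost by
$$\frac x\epsilon\cdot\frac C{x^2}\Big(1+\log\Big(1+\frac{t_rx^2}m\Big)\Big)\le\frac C\epsilon\sqrt{\frac{t_r}m}.$$
Sum over epochs using Lemma 5(b), with $\alpha=1/2$ and deviation $\epsilon\delta$, and then over the $m$ groups. The total is at most
$$\frac{C\sigma\sqrt{mL}}{\epsilon^3\delta}\le\frac{Cd\sqrt L}{\epsilon^3\delta}.$$

Each of $\epsilon L$, $\epsilon^{-4}$ and $\epsilon^{-3}\sqrt L$ is at most $CL^{7/8}$. This proves (11) and the main bound. Part (i) follows from (11) and $R(T)\le T\delta+R_\delta(T)$, with $\delta=\sqrt{dL^{7/8}/T}$. ∎

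When $N\le\sigma^2$, we have $m=N$ and $c(t)=k^*$, and there is a single phase. To cover Theorem 2 as well, we let Algorithm 1 maximize $U_k(t)+o_k$ for fixed offsets $o_k$. Lemmas 4 and 5 still hold, because their proofs do not use the rule for choosing among nominees. Put $\Gamma_k=\Delta_k+o_{k^*}-o_k$.

**Lemma 6.** *Let $N\le\sigma^2$ and $0<\Gamma_k\le2$. The expected number of rounds with $k(t)=k$ and $D_t<\epsilon\Gamma_k$ is at most $(\Lambda+CL^{7/8})/(2\Gamma_k^2)$.*

*Proof.* In such a round $U_k(t)\ge\mu_k+x$, where $x=(1-\epsilon)\Gamma_k$. The round is therefore no later than
$$\tau=\sum_rt_r\mathbf 1\{B_k(r)\ge\mu_k+x\}.$$
Lemma 5(b) gives $\mathbb E\tau\le C\sigma^2L/(\epsilon x)^2$. By Lemma 5(a) with $\theta=\epsilon$, and Jensen's inequality, the expected number is at most
$$\frac C{\epsilon^2x^2}+\frac{1+C\epsilon}{2x^2}\log\big(1+Ce^\Lambda L/\epsilon^2\big)\le\frac{\Lambda+CL^{7/8}}{2\Gamma_k^2}.\qquad∎$$

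**Proof of Theorem 1 when $N\le\sigma^2$.** The offsets are zero, so $\Gamma_k=\Delta_k$. By Lemmas 2 and 4, rounds with $D_t\ge\epsilon\Delta_{k(t)}$ contribute at most $CN/(\epsilon^4\delta)\le CN\sqrt L/\delta$ to $R_\delta(T)$. Lemma 6 bounds the other rounds, which gives (ii). The main bound follows because the sum in (ii) has at most $d$ terms and $N\le2d$. ∎

**Proof of Theorem 2.** On $N$ arms with i.i.d. rewards in $[0,1]$, MOSS with horizon $n$ has regret at most $C\sqrt{Nn}$ [14]. Run it with the experts as arms and $n=\lceil N/(\epsilon^3\delta)^2\rceil$. This costs at most $CN/(\epsilon^3\delta)$. Let $\hat k$ be the expert it played in a uniformly random round. Since $\Delta\ge\delta$,
$$\mathbb P(\hat k\ne k^*)\le C\sqrt{N/n}/\delta\le C\epsilon^3.$$
Now start Algorithm 1 afresh, with $o_{\hat k}=(1-\epsilon)\delta$ and all other offsets zero. We condition on $\hat k$.

If $\hat k=k^*$, then $\Gamma_k=\Delta_k+(1-\epsilon)\delta$ for $k\ne k^*$, and so $\Delta_k/\Gamma_k^2\le1/(4(1-\epsilon)\delta)$. Apply Lemma 6, and Lemmas 2 and 4 with $g_t=\Gamma_{k(t)}$. The regret is at most
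$$\frac{d(\Lambda+CL^{7/8})}{8(1-\epsilon)\delta}+\frac{CN}{\epsilon^4\delta}.$$

If $\hat k\ne k^*$, then $1\ge\Gamma_k\ge\epsilon\Delta_k\ge\epsilon\delta$ for $k\ne k^*$. The same lemmas, with threshold $\epsilon\delta$ in Lemma 2, bound the regret by $CN(\epsilon^{-2}L+\epsilon^{-6})/\delta$. Multiplied by the probability of this case, this is at most $CN(\epsilon L+\epsilon^{-3})/\delta$.

Adding the three contributions and using $N\le2d$ proves the theorem. ∎

## Appendix D: Lower Bounds

Put $\zeta=\Lambda^{-1/3}$, which we may assume is below any given universal constant. Let $\mathrm{kl}$ be the Bernoulli relative entropy. Taylor's theorem in its first argument gives, for $0<u<1/2$,
$$\mathrm{kl}(a,a')\le\frac{2(a-a')^2}{1-4u^2}\qquad\text{for }a,a'\in[\tfrac12-u,\tfrac12+u].\tag{12}$$

**Proof of Theorem 3(i).** Here $d=\sigma^2-1$. Set
$$q=\frac{\zeta d}{\sigma^2},\qquad p=\frac{q^2}{(1-\zeta)d},\qquad\text{so that}\quad\frac\zeta{\sigma^2}\le\frac pq\le2\zeta.$$

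**1. The instances.** The arms are the vectors $v\in\{0,1\}^N$. Under expert $k$ the coordinates are independent. Coordinate $k$ is Bernoulli$(q)$ and the others are Bernoulli$(p)$. For $i\ne j$,
$$\sigma_{ij}^2=\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)\Big(1+\frac{(q-p)^2}{q(1-q)}\Big)\le\frac{1+q^2/p}{1-q}=\sigma^2.$$
In instance $k$, with law $\mathbb P_k$, arm $v$ has a Bernoulli$(\frac12+hv_k)$ reward. Expert $k$ is then optimal, and every other expert has gap $\Delta=h(q-p)$. Under the reference law $\mathbb P_0$, all rewards are Bernoulli$(\frac12)$. Let
$$T=\Big\lfloor\frac{(1-5\zeta)\Lambda}{2ph^2}\Big\rfloor,\qquad J=\lceil\zeta pT/q\rceil .$$
For all sufficiently small $h$,
$$\mathrm{kl}(\tfrac12+h,\tfrac12)\le2(1+\zeta)h^2,\qquad qJ\le2\zeta pT,\qquad J\le\zeta T,\qquad\Delta^2T\ge(1-C\zeta)\frac{d\Lambda}2.\tag{13}$$

**2. Few experts are played often.** Let $E_k$ be the event that expert $k$ is played at least $J$ times by round $T$. At most $T/J\le\sigma^2/\zeta^2$ of these events can occur together. Hence
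$$\frac1N\sum_k\mathbb P_0(E_k)\le e^{-\Lambda}/\zeta^2.\tag{14}$$

**3. Change of measure.** Let $\tau$ be the minimum of $T$ and the time of the $J$-th play of expert $k$. The event $E_k$ is determined at time $\tau$. The log-likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ at that time is
$$\ell=\sum_{t\le\tau}V_{t,k}\log\big(1+2h(2Y_t-1)\big).$$
On every path, $\sum_{t\le\tau}\mathbb E_tV_{t,k}\le pT+qJ\le(1+2\zeta)pT$. Under $\mathbb P_k$, the conditional means of the increments of $\ell$ therefore sum to at most
$$(1+\zeta)(1+2\zeta)(1-5\zeta)\Lambda\le(1-2\zeta)\Lambda .$$
The martingale part of $\ell$ has variance at most $Ch^2pT\le C\Lambda$. Chebyshev's inequality gives $\mathbb P_k(\ell>(1-\zeta)\Lambda)\le C/(\zeta^2\Lambda)=C\zeta$. Consequently,
$$\mathbb P_k(E_k)\le e^{(1-\zeta)\Lambda}\mathbb P_0(E_k)+C\zeta .$$

By (14), some $k$ has $\mathbb P_k(E_k)\le e^{-\zeta\Lambda}/\zeta^2+C\zeta\le C\zeta$. On that instance,
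$$R(T)\ge\Delta(T-J)(1-C\zeta)\ge(1-C\zeta)\Delta T.$$
By (13), this is at least $d\Lambda^-/(2\Delta)$ and at least $\sqrt{d\Lambda^-T/2}$. Every sufficiently small $\Delta$, and every sufficiently large $T$, arises from some choice of $h$. ∎

**Proof of Theorem 3(ii) and (iii).** Let $\omega=1-N/\sigma^2=1-e^{-\Lambda}$. Take $N$ arms and
$$\pi_k(v)=\omega\mathbf 1\{v=k\}+\sigma^{-2}.$$
All likelihood ratios are at most $\sigma^2$, so $\sigma_{ij}^2\le M_{ij}\le\sigma^2$.

Given $\Delta_2,\dots,\Delta_N\in(0,\zeta/2]$, put $h_k=\Delta_k/\omega\le\zeta$. In the base instance $\mathbb P$ the rewards are Bernoulli, with mean $\frac12$ for arm $1$ and $\frac12-h_k$ for arm $k\ge2$. Expert $k$ then has gap $\Delta_k$.

Fix $k\ge2$ and $\theta\in[\zeta,1]$. The alternative instance $\mathbb P'$ raises the mean of arm $k$ to $\frac12+\theta h_k$. There expert $k$ is optimal and the smallest gap is $\theta\Delta_k$. Suppose that the regret on this alternative satisfies
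$$R'(\infty)\le\frac{N\Lambda}{\theta\Delta_k}.\tag{15}$$
Let $T=\lceil\sigma^2/h_k^2\rceil$, let $T_k$ count the plays of expert $k$ by round $T$, and put $y=h_k^2\,\mathbb ET_k$. We claim that
$$y\ge\frac{(1-C\zeta)\Lambda}{2(1+\theta)^2}.\tag{16}$$

We may assume $y\le\Lambda$. Under $\mathbb P$, the expected number of draws of arm $k$ is at most $\mathbb ET_k+T/\sigma^2\le(y+2)/h_k^2$. By the chain rule and (12), the relative entropy between the laws of the first $T$ rounds satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le2(1+C\zeta)(1+\theta)^2(y+2).$$
Markov's inequality and (15) give
$$\mathbb P(T_k>T/2)+\mathbb P'(T_k\le T/2)\le\frac{2y}{\sigma^2}+\frac{2N\Lambda}{T\theta^2\Delta_k^2}\le\frac{C\Lambda e^{-\Lambda}}{\zeta^2}.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\Lambda-C\log\Lambda$, which proves (16).

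Plays of expert $k$ contribute at least $\Delta_k\mathbb ET_k=\omega^2y/\Delta_k$ to $R(\infty)$. If (15) holds for every $k\ge2$, the base instance therefore has
$$R(\infty)\ge\sum_{k=2}^N\frac{(1-C\zeta)\Lambda}{2(1+\theta)^2\Delta_k}.\tag{17}$$

For (iii), take $\theta=\zeta$. The hypothesis on the algorithm gives (15), and (17) is the claim.

For (ii), take $\theta=1$ and all $\Delta_k=\delta$. The base instance and all the alternatives then have $\Delta=\delta$. If (15) fails for some $k$, that alternative has regret above $N\Lambda/\delta$. Otherwise (17) gives $R(\infty)\ge d\Lambda^-/(8\delta)$. ∎
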